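\documentclass[10pt,letterpaper,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[hcentering,textwidth=5.4in,textheight=8.4in]{geometry}
\usepackage{amsmath,amssymb,amsthm,titlesec}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\titleformat{\section}[runin]{\normalfont\bfseries}{\thesection.}{0.5em}{}[.]
\titlespacing*{\section}{\parindent}{9pt}{0.5em}
\titleformat{\subsection}[runin]{\normalfont\bfseries}{\thesubsection.}{0.5em}{}[.]
\titlespacing*{\subsection}{\parindent}{6pt}{0.5em}
\titleformat{\paragraph}[runin]{\normalfont\bfseries}{}{0pt}{}[.]
\titlespacing*{\paragraph}{\parindent}{6pt}{0.5em}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nf}[1]{\lVert #1\rVert_F}
\newcommand{\nn}[1]{\lVert #1\rVert_*}
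\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb R}
\newcommand{\kv}{\kappa_v}
\newcommand{\wideC}{\widehat C}
\newcommand{\wideD}{\widehat D}
\newcommand{\Mact}{M_{\mathrm{act}}}
\newcommand{\Ppart}{\Phi_{\mathrm{part}}}

\title{\large\bfseries A Short Proof of the Pseudo-Huber Bias Rates\\
at Boundary Minima of the Nuclear Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Zhang, and Xu determined the error caused by pseudo-Huber smoothing
with scale $\delta$ at an isolated boundary minimum of the nuclear norm
along a matrix line. The multiplier error has order $\delta^{2/3}$, the
direction error has order $\delta^{1/3}$ or $\delta^{2/3}$, and both
paths are convergent series in $\delta^{1/3}$. We give a short proof of
the whole theorem that follows no singular values or singular subspaces
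along the line. Analyticity comes from Gram--Schmidt orthogonalization
and a polynomial system with a diagonal Jacobian. The coefficients are
then read from the matrices $Z^TZ$, $A^TZ$, and $ZA^T$, where $Z$ is the
smoothed polar factor of $A$. The second coefficient of the direction is
obtained in closed form.
\end{abstract}

{\small
\textbf{Key words.} nuclear norm, pseudo-Huber smoothing, graded
matrices, matrix square root, polar factor

\smallskip
\textbf{AMS subject classifications.} 15A16, 15A60, 47A55, 90C25\par}

\section{Introduction}\label{sec:intro}
Near a degenerate minimum of the nuclear norm, singular values of three
different sizes contribute to the smoothing error. We show that this
error can be expanded without separating them.

\paragraph{The smoothed direction problem}
For $G,\Theta\in\R^{m\times n}$ with $\Theta\ne0$, consider maximizing
$\ip{G}{\Phi}=\tr(G^T\Phi)$ over directions $\Phi$ of operator norm at
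most one with $\ip{\Theta}{\Phi}=0$. This problem occurs in the spectral
sphere optimizer~\cite{xie2026}. Its dual minimizes the nuclear norm
$\nn{G+\lambda\Theta}$ over a real multiplier $\lambda$. Pseudo-Huber
smoothing replaces that norm by a function $\Psi_\delta$ with gradient
$Z_\delta$, where $\delta>0$ and
\begin{equation}\label{eq:PH}
 \Psi_\delta(A)=\tr\big[(A^TA+\delta^2I)^{1/2}\big]-n\delta,\qquad
 Z_\delta(A)=A(A^TA+\delta^2I)^{-1/2}.
\end{equation}
One minimizes $\Psi_\delta$ along the line and takes the gradient at the
minimizer as the direction.

\paragraph{The boundary case}
A minimum along the line is a \emph{boundary minimum} if one of its
one-sided derivatives is zero and the other is not. Wang, Zhang, and
Xu~\cite[Theorem~4.1]{wzx2026} classified the smoothing error at every
isolated boundary minimum. For their example
\begin{equation}\label{eq:example}
 G=\diag(1,0,0),\qquad
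 \Theta=\begin{pmatrix}1&0&1\\0&1&0\\1&0&0\end{pmatrix},
\end{equation}
the multiplier error has order $\delta^{2/3}$ and the direction error
has order $\delta^{1/3}$. In general the direction error has this order
unless a certain block $D$ vanishes, in which case its order is
$\delta^{2/3}$.

\paragraph{Contributions}
We prove that theorem again, under the same hypotheses and with all of
its conclusions.
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item Section~\ref{sec:analytic} shows that the rescaled direction is
analytic, using Gram--Schmidt and the implicit function theorem.
\item Section~\ref{sec:coefficients} finds its coefficients by comparing
blocks in three matrix identities.
\item Section~\ref{sec:classification} deduces the classification, with
the second matrix coefficient written explicitly in the data.
\end{enumerate}

\paragraph{Relation to existing analysis}
The only earlier proof we know is the one in~\cite{wzx2026}, given in its
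Section~4 and Appendices~A, B, and~D. It block-diagonalizes the line by
two rounds of contour-integral projectors and computes a curvature by
second-order eigenvalue perturbation. It then estimates analytic
singular-value branches, brackets the minimizer, and differentiates polar
factors in moving frames. A spectral Hessian gives uniqueness. The proof
below needs none of these steps. We do take from~\cite{wzx2026} the
substitution \eqref{eq:scaling}, the closing scalar application of the
implicit function theorem, and the pairing that bounds the second
coefficient from below.

Our other ingredients also have precedents. Stewart studied matrices with
some columns tending to zero~\cite{stewart1984} and used triangular
factors as substitutes for the singular value
decomposition~\cite{stewart1999}. Perturbation bounds for polar factors
and square roots that do not deteriorate with diagonal scaling are due to
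Li~\cite{li1997,li2005} and Mathias~\cite{mathias1997}.
Lemma~\ref{lem:root} is an analytic counterpart of those bounds, and we
prove it directly. Rescaling blocks to make a Jacobian invertible is
familiar from the analysis of central paths~\cite{halicka2002}. Finding
the variation of a polar factor from its orthogonality and symmetry
relations is a standard device; see~\cite[Chapter~8]{higham2008} for
background.

Appendix~\ref{app:polar} checks that our formula for the second
coefficient agrees term by term with the one in~\cite{wzx2026}.

\section{The data and the smoothed path}\label{sec:data}
We fix coordinates once and define in them every quantity that enters
the theorem.

\subsection{Coordinates and the boundary condition}
Let $\lambda^\star$ be a minimizing multiplier, and put
$A^\star=G+\lambda^\star\Theta$ and $s=\lambda-\lambda^\star$. Let $C$ be
the compression of $\Theta$ to the left and right null spaces of
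$A^\star$. Singular value decompositions of $A^\star$ and of $C$ give
constant orthonormal bases in which
\begin{equation}\label{eq:blocks}
 A^\star=\begin{pmatrix}\Sigma&0&0\\0&0&0\\0&0&0\end{pmatrix},\qquad
 \Theta=\begin{pmatrix}
 \Theta_{11}&\Theta_{12}&\Theta_{13}\\
 \Theta_{21}&\Sigma_C&0\\
 \Theta_{31}&0&0\end{pmatrix}.
\end{equation}
Here $\Sigma=\diag(\sigma_1,\ldots,\sigma_r)$ and
$\Sigma_C\in\R^{p\times p}$ are positive diagonal matrices, whose entries
may repeat. The third block row has height $m-r-p$ and the third block
column has width $n-r-p$; either may be empty. Since \eqref{eq:PH}
respects orthogonal changes of basis, we work in these coordinates
throughout.

The one-sided derivatives of $\nn{A^\star+s\Theta}$ at zero are
$\tr\Theta_{11}\pm\tr\Sigma_C$~\cite{watson1992}. After changing the sign
of $\Theta$ if necessary, the boundary condition reads
\begin{equation}\label{eq:boundary}
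 \tr\Theta_{11}=\tr\Sigma_C>0 .
\end{equation}

\subsection{The coefficients}
Put $B=\Theta_{12}+\Theta_{21}^T$ and
$Q_{ij}=\Theta_{i1}\Sigma^{-1}\Theta_{1j}$ for $i,j\in\{2,3\}$. Define
$D=-Q_{33}$, $b=\frac12\tr\Sigma_C^{-1}$, and
\begin{equation}\label{eq:kv}
 \begin{aligned}
 \kv&=\sum_{i<j}
   \frac{((\Theta_{11})_{ij}-(\Theta_{11})_{ji})^2}{\sigma_i+\sigma_j}\\
 &\quad+\nf{\Sigma^{-1/2}B}^2+\nf{\Sigma^{-1/2}\Theta_{13}}^2
       +\nf{\Theta_{31}\Sigma^{-1/2}}^2 .
 \end{aligned}
\end{equation}
We also use the $m\times n$ block diagonal matrices
\[
 \begin{aligned}
 \bar\Phi&=\diag(I,-I,0),&\wideC&=\diag(0,\Sigma_C,0),\\
 \wideD&=\diag(0,0,D),&\Mact&=\diag(0,\Sigma_C^{-2},0).
 \end{aligned}
\]
These are the quantities of~\cite{wzx2026} in the coordinates
\eqref{eq:blocks}, except that $D$ is padded with zeros there. That paper
shows that $\bar\Phi$ is the optimal direction of least Frobenius norm,
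and that the minimum is isolated exactly when $\kv>0$. These two facts
explain the theorem but play no part in its proof.

For a positive diagonal $S$ and a square $F$ of the same size, let
$J_S(F)$ be the unique solution of $SJ+JS=F-F^T$. It is skew-symmetric,
with entries $(F_{ij}-F_{ji})/(S_{ii}+S_{jj})$. Set
\begin{equation}\label{eq:N}
 N=\begin{pmatrix}
 J_\Sigma(\Theta_{11})&\Sigma^{-1}B&\Sigma^{-1}\Theta_{13}\\
 B^T\Sigma^{-1}&J_{\Sigma_C}(Q_{22})&\Sigma_C^{-1}Q_{23}\\
 \Theta_{31}\Sigma^{-1}&Q_{32}\Sigma_C^{-1}&0
 \end{pmatrix}.
\end{equation}
The skew-symmetric block $N_{22}$ is orthogonal to $\Sigma_C$, and
pairing the other blocks with $\Theta$ gives the four terms of
\eqref{eq:kv}. Thus
\begin{equation}\label{eq:pairN}
 \ip{\wideC}{N}=0,\qquad \ip{\Theta}{N}=\kv .
\end{equation}

\subsection{The path and its scaling}\label{sec:path}
The function $\Psi_\delta(A)+n\delta$ is the nuclear norm of the stacked
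matrix $\left[\begin{smallmatrix}A\\ \delta I\end{smallmatrix}\right]$.
Hence $s\mapsto\Psi_\delta(A^\star+s\Theta)$ is convex, and its
minimizers form the interval on which its derivative
$\ip{\Theta}{Z_\delta(A^\star+s\Theta)}$ vanishes. In particular, an
isolated zero of the derivative is the unique minimizer. To find one,
write
\begin{equation}\label{eq:scaling}
 \delta=t^3,\qquad s=-t^2z,\qquad A=A^\star+s\Theta,\qquad
 Z=Z_\delta(A).
\end{equation}
The pair $(t,z)$ ranges over a small neighborhood of $(0,z_0)$, where
$z_0>0$ is fixed, and $Z$ is at first defined only for $t>0$. All
remainders $O(t^k)$ are uniform in $z$.

Analytic means real-analytic. We use the implicit function theorem in its
analytic form: near a solution at which the Jacobian in the unknowns is
invertible, an analytic system has exactly one solution, and this
solution is analytic in the parameters.

\section{The rescaled direction}\label{sec:direction}
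We first continue $Z$ analytically through $t=0$, with rough estimates
of its blocks. Identities satisfied by $Z$ then turn those estimates into
exact coefficients.

\subsection{Why the direction is analytic}\label{sec:analytic}
The obstacle is that $A^TA+\delta^2I$ becomes singular at $t=0$. The
following lemma removes the obstacle when it comes from a diagonal
scaling.

\begin{lemma}[Graded square roots]\label{lem:root}
Let $\Lambda$ be a positive diagonal $n\times n$ matrix, and let
$W=\diag(I_r,xI_p,x\varepsilon I_{n-r-p})$. There is an analytic matrix
$R=R(x,\varepsilon,P)$, defined for $(x,\varepsilon)$ near zero and
symmetric $P$ near $\Lambda^2$, such that
\[
 R^TR=P,\qquad R=\Lambda+O(\nf{P-\Lambda^2}),
\]
uniformly in $(x,\varepsilon)$, and $(WPW)^{1/2}=RW$ when
$x,\varepsilon>0$.
\end{lemma}
\begin{proof}
Let $w_1,\ldots,w_n$ be the diagonal entries of $W$. For $i\le j$ the
ratio $\rho_{ij}=w_j/w_i$ is one of the monomials
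$1,x,\varepsilon,x\varepsilon$. Take the scalar entries $R_{ij}$ with
$i\le j$ as unknowns and set $R_{ji}=\rho_{ij}R_{ij}$, so that $RW$ is
symmetric. The equations $(R^TR)_{ij}=P_{ij}$, $i\le j$, are polynomial
in all variables. For $P=\Lambda^2$ they have the solution $R=\Lambda$,
whatever $x$ and $\varepsilon$ are. Their linearization there is
\[
 (\Lambda\dot R+\dot R^T\Lambda)_{ij}
   =(\Lambda_{ii}+\rho_{ij}\Lambda_{jj})\dot R_{ij},\qquad i\le j.
\]
At $x=\varepsilon=0$ this Jacobian is diagonal with positive entries. The
implicit function theorem gives an analytic solution $R$. Its uniqueness
gives $R(x,\varepsilon,\Lambda^2)=\Lambda$, and hence the estimate.

Since $R$ is near $\Lambda$, its leading principal minors are positive.
For $x,\varepsilon>0$ the same holds for the symmetric matrix $RW$, which
is therefore positive definite. Finally,
$(RW)^2=(RW)^T(RW)=WPW$.
\end{proof}

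\begin{lemma}[Analytic continuation]\label{lem:analytic}
The matrix $Z$ extends analytically to a neighborhood of $(0,z_0)$, and
\begin{equation}\label{eq:rough}
 Z=\bar\Phi+tz^2\wideD+O(t^2),\qquad Z_{33}=tz^2D+O(t^3).
\end{equation}
The leading $(r+p)\times(r+p)$ submatrix of $I-Z^TZ$ equals
\begin{equation}\label{eq:defect}
 \diag(0,\,t^2z^{-2}\Sigma_C^{-2})+O(t^4).
\end{equation}
\end{lemma}
\begin{proof}
Apply Gram--Schmidt to the rows of the $n\times n$ matrix
\[
 T(s)=\begin{pmatrix}
 \Sigma+s\Theta_{11}&s\Theta_{12}&s\Theta_{13}\\
 \Theta_{21}&\Sigma_C&0\\0&0&I\end{pmatrix},
\]
which at $s=0$ is lower triangular with positive diagonal. This gives an
analytic orthogonal matrix $V=I+O(s)$ with $TV$ lower triangular. The
equation $(TV)_{13}=0$ yields $V_{13}=-s\Sigma^{-1}\Theta_{13}+O(s^2)$.
The block rows of $A$ are the first block row of $T$, $s$ times the
second, and $(s\Theta_{31},0,0)$. Consequently
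\[
 AV=\begin{pmatrix}
 \Sigma+O(s)&0&0\\
 O(s)&s\Sigma_C+O(s^2)&0\\
 O(s)&O(s^2)&s^2D+O(s^3)\end{pmatrix}.
\]
Take $x=t^2z$ and $\varepsilon=t/z$, so that $W=\diag(I,-sI,\delta I)$.
The last display shows that $L=AVW^{-1}$ is analytic in $(t,z)$, with
\begin{equation}\label{eq:L}
 L=\diag(\Sigma,-\Sigma_C,tz^2D)+O(t^2),\qquad L_{33}=tz^2D+O(t^3).
\end{equation}
The matrix $\Delta=\delta W^{-1}=\diag(t^3I,tz^{-1}I,I)$ is analytic as
well. With $\Lambda=\diag(\Sigma,\Sigma_C,I)$ we have
\[
 V^T(A^TA+\delta^2I)V=WPW,\qquad P=L^TL+\Delta^2=\Lambda^2+O(t^2).
\]
For $t>0$, Lemma~\ref{lem:root} now gives
\[
 Z=AV(RW)^{-1}V^T=LX,\qquad X=R^{-1}V^T=\Lambda^{-1}+O(t^2).
\]
The product $LX$ is the analytic extension, and \eqref{eq:L} gives
\eqref{eq:rough}. From $R^TR=P$ we get $X^TPX=I$, that is,
$I-Z^TZ=(\Delta X)^T(\Delta X)$. The first two block columns of
$\Delta X$ are
\[
 \begin{pmatrix}O(t^3)&O(t^3)\\
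 O(t^3)&tz^{-1}\Sigma_C^{-1}+O(t^3)\\O(t^2)&O(t^2)\end{pmatrix},
\]
and their Gram matrix is \eqref{eq:defect}.
\end{proof}

\subsection{Reading off the coefficients}\label{sec:coefficients}
The only further fact we need is that $A^TZ$ and $ZA^T$ are symmetric,
which is clear from \eqref{eq:PH}.

\begin{lemma}[Matrix and scalar expansions]\label{lem:expansion}
Under \eqref{eq:boundary},
\begin{align}
 Z&=\bar\Phi+tz^2\wideD
    +t^2\big(\tfrac12z^{-2}\Mact-zN\big)+O(t^3),\label{eq:Zexp}\\
 \ip{\Theta}{Z}&=t^2(bz^{-2}-\kv z)-2t^3z^3\nf{D}^2+O(t^4).
    \label{eq:balance}
\end{align}
\end{lemma}
\begin{proof}
Put $Y=Z-\bar\Phi$, and write $\equiv$ for equality up to $O(t^4)$. By
\eqref{eq:rough}, every block of $Y$ other than $Y_{33}$ is $O(t^2)$.
Thus \eqref{eq:defect} says
\begin{equation}\label{eq:orth}
 Y_{11}+Y_{11}^T\equiv0,\qquad Y_{21}\equiv Y_{12}^T,\qquad
 Y_{22}+Y_{22}^T\equiv t^2z^{-2}\Sigma_C^{-2}.
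\end{equation}
The symmetry of $A^TZ$ and of $ZA^T$ says
\begin{align}
 (A^\star)^TY-Y^TA^\star&=s(Z^T\Theta-\Theta^TZ),\label{eq:sym1}\\
 Y(A^\star)^T-A^\star Y^T&=s(\Theta Z^T-Z\Theta^T).\label{eq:sym2}
\end{align}

\emph{The scalar expansion.}
Replacing $Z$ by $\diag(I,-I,Y_{33})$ changes the right sides by
$O(t^4)$. The first block row of \eqref{eq:sym1} and block $(3,1)$ of
\eqref{eq:sym2} therefore give
\[
 \begin{aligned}
 \Sigma Y_{11}-Y_{11}^T\Sigma&\equiv s(\Theta_{11}-\Theta_{11}^T),
 &\Sigma Y_{12}&\equiv sB,\\
 \Sigma Y_{13}&\equiv s(\Theta_{13}-\Theta_{31}^TY_{33}),
 &Y_{31}\Sigma&\equiv s(\Theta_{31}-Y_{33}\Theta_{13}^T).
 \end{aligned}
\]
With \eqref{eq:orth} and \eqref{eq:N}, these become
\begin{equation}\label{eq:border}
 \begin{gathered}
 Y_{11}\equiv sN_{11},\qquad Y_{12}\equiv sN_{12},\qquad
 Y_{21}\equiv sN_{21},\\
 Y_{13}\equiv sN_{13}-s\Sigma^{-1}\Theta_{31}^TY_{33},\qquad
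 Y_{31}\equiv sN_{31}-sY_{33}\Theta_{13}^T\Sigma^{-1}.
 \end{gathered}
\end{equation}
Pair these five blocks with those of $\Theta$. The terms in $N$ sum to
$s\kv$ by \eqref{eq:pairN}, and each of the two terms in $Y_{33}$
contributes $s\ip{D}{Y_{33}}$. The remaining nonzero block of $\Theta$ is
the symmetric matrix $\Sigma_C$, and \eqref{eq:orth} gives
$\ip{\Sigma_C}{Y_{22}}\equiv bt^2z^{-2}$. Since
$\ip{\Theta}{\bar\Phi}=0$ by \eqref{eq:boundary}, we obtain
\[
 \ip{\Theta}{Z}\equiv s\kv+bt^2z^{-2}+2s\ip{D}{Y_{33}}.
\]
Inserting $s=-t^2z$ and $Y_{33}=tz^2D+O(t^3)$ proves \eqref{eq:balance}.

\emph{The matrix expansion.}
Equations \eqref{eq:rough}, \eqref{eq:orth}, and \eqref{eq:border} give
\eqref{eq:Zexp} except for $Y_{23}$, $Y_{32}$, and the skew-symmetric
part $K$ of $Y_{22}$. The left sides of \eqref{eq:sym1} and
\eqref{eq:sym2} vanish outside the first block row and column. So blocks
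$(2,2)$ and $(2,3)$ of \eqref{eq:sym1} and block $(3,2)$ of
\eqref{eq:sym2} can be divided by $s$. Using \eqref{eq:border}, they give
\[
 \begin{aligned}
 \Sigma_CY_{22}-Y_{22}^T\Sigma_C
   &=Y_{12}^T\Theta_{12}-\Theta_{12}^TY_{12}
    =s(Q_{22}-Q_{22}^T)+O(t^3),\\
 \Sigma_CY_{23}&=Y_{12}^T\Theta_{13}-\Theta_{12}^TY_{13}
    =sQ_{23}+O(t^3),\\
 Y_{32}\Sigma_C&=\Theta_{31}Y_{21}^T-Y_{31}\Theta_{21}^T
    =sQ_{32}+O(t^3).
 \end{aligned}
\]
By \eqref{eq:orth}, the first left side is $\Sigma_CK+K\Sigma_C+O(t^4)$.
Hence $K$, $Y_{23}$, and $Y_{32}$ equal $sN_{22}$, $sN_{23}$, and
$sN_{32}$ up to $O(t^3)$.
\end{proof}

\section{The bias classification}\label{sec:classification}
It remains to solve $\ip{\Theta}{Z}=0$ for $z$. The zero of the leading
term in \eqref{eq:balance}, and the rate at which the next term moves it,
are described by
\begin{equation}\label{eq:constants}
 c=(b/\kv)^{1/3},\qquad \nu=\frac{2c^3\nf{D}^2}{3\kv}.
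\end{equation}

\begin{theorem}[Wang, Zhang, and Xu~{\cite[Theorem~4.1]{wzx2026}}]
\label{thm:main}
Assume \eqref{eq:boundary} and $\kv>0$. For all sufficiently small
$\delta>0$, the function $s\mapsto\Psi_\delta(A^\star+s\Theta)$ has a
unique minimizer $s_\delta$. This minimizer and the direction
$\Phi_\delta=Z_\delta(A^\star+s_\delta\Theta)$ are convergent power
series in $\delta^{1/3}$, and
\begin{align}
 s_\delta&=-c\delta^{2/3}+\nu\delta+O(\delta^{4/3}),\label{eq:s}\\
 \Phi_\delta&=\bar\Phi+c^2\wideD\delta^{1/3}
       +M_\Phi\delta^{2/3}+O(\delta),\label{eq:Phi}\\
 \ip{\wideC}{\Phi_\delta-\bar\Phi}&=\kv c\,\delta^{2/3}+O(\delta),
       \label{eq:pair}
\end{align}
where
\begin{equation}\label{eq:M}
 M_\Phi=-cN+\frac1{2c^2}\Mact-2c\nu\wideD,\qquad
 \nf{M_\Phi}\ge\frac{\kv c}{\nf{C}}>0.
\end{equation}
Consequently, as $\delta\downarrow0$,
\begin{equation}\label{eq:rates}
 \nf{\Phi_\delta-\bar\Phi}\sim
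 \begin{cases}
 c^2\nf{D}\,\delta^{1/3},&D\ne0,\\
 \nf{M_\Phi}\,\delta^{2/3},&D=0.
 \end{cases}
\end{equation}
\end{theorem}
\begin{proof}
Take $z_0=c$. By Lemmas~\ref{lem:analytic} and~\ref{lem:expansion}, the
function
\[
 h(t,z)=t^{-2}\ip{\Theta}{Z}=bz^{-2}-\kv z-2tz^3\nf{D}^2+O(t^2)
\]
is analytic near $(0,c)$. At that point $h=0$, $\partial_zh=-3\kv\ne0$,
and $\partial_th=-2c^3\nf{D}^2$. By the implicit function theorem,
$h(t,\cdot)$ has exactly one zero near $c$ for small $t$, and this zero
is an analytic function
\[
 z(t)=c-\nu t+O(t^2).
\]
For $t>0$, the point $-t^2z(t)$ is thus an isolated zero of the
derivative of the smoothed objective. By Section~\ref{sec:path} it is the
unique minimizer. Hence $s_\delta=-t^2z(t)$ and $\Phi_\delta=Z(t,z(t))$
are analytic in $t=\delta^{1/3}$, and \eqref{eq:s} holds. Substituting
$z(t)$ into \eqref{eq:Zexp} gives \eqref{eq:Phi} with the stated
$M_\Phi$.

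The matrix $\wideC$ is orthogonal to $\wideD$ and $N$, and
$\ip{\wideC}{\Mact}=2b$. Therefore $\ip{\wideC}{M_\Phi}=b/c^2=\kv c$.
This proves \eqref{eq:pair} and, by Cauchy--Schwarz, the inequality in
\eqref{eq:M}. The first nonzero term of $\Phi_\delta-\bar\Phi$ in
\eqref{eq:Phi} now gives \eqref{eq:rates}.
\end{proof}

\begin{example}[The second coefficient]
For \eqref{eq:example} we have $D=-1$, $\kv=2$, $c=4^{-1/3}$, and
$\nu=1/12$. For $A^\star=\diag(1,0)$ and
$\Theta=\left[\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right]$, the
block $D$ is empty, $\kv=4$, and $c=1/2$. Formula \eqref{eq:M} gives,
respectively,
\[
 M_\Phi=4^{-1/3}\begin{pmatrix}0&0&-1\\0&2&0\\-1&0&1/6\end{pmatrix},
 \qquad
 M_\Phi=\begin{pmatrix}0&-1\\-1&2\end{pmatrix},
\]
with Frobenius norms about $1.547$ and $\sqrt6\approx2.4495$. Both agree
with the computations reported in~\cite[Appendix~E]{wzx2026}. There the
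first line has
$\nf{(\Phi_\delta-\bar\Phi)\delta^{-1/3}-c^2\wideD}=1.55\times10^{-8}$
at $\delta=10^{-24}$, and the second has direction error
$2.4495\times10^{-6}$ at $\delta=10^{-9}$.
\end{example}

\section{Concluding remarks}
The three spectral scales enter this proof as the three column weights in
$W$. Once those weights are divided out, the square root is analytic and
its effect on the direction is determined by linear block equations. The
divisors in these equations are entries of $\Sigma$ and $\Sigma_C$ and
their sums, so repeated singular values need no separate treatment. The
argument relies on the algebraic formula \eqref{eq:PH}, and it does not
address the other smoothing profiles studied in~\cite{wzx2026}.

\appendix
\titleformat{\section}[runin]
  {\normalfont\bfseries}{Appendix~\thesection.}{0.5em}{}[.]
\section{Comparison with the partial polar factor}\label{app:polar}
For small $s<0$, let $\Ppart(s)=\sum_{i\le r+p}u_iv_i^T$, where $u_i,v_i$
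are singular vectors for the $r+p$ largest singular values of
$A^\star+s\Theta$. Formula~(B.8) of~\cite{wzx2026} is our formula for
$M_\Phi$ with $\Ppart'(0)$ in place of $N$. We verify directly that these
two matrices are equal.

Fix $z=c$ and let $t\downarrow0$. The matrix $Z$ has the same singular
vectors as $A$, in the same order. By \eqref{eq:rough}, its $r+p$ largest
singular values are $1+O(t^2)$ and the others are $O(t)$. The polynomial
map
\[
 g(F)=\tfrac12FF^TF(5I-3F^TF)
\]
keeps singular vectors and sends a singular value $u$ to
$(5u^3-3u^5)/2$. It thus sends $1+O(t^2)$ to $1+O(t^4)$ and $O(t)$ to
$O(t^3)$. Applying this to $Z$ and to the block diagonal matrix
$Z_0=\bar\Phi+tz^2\wideD+\frac12t^2z^{-2}\Mact$ gives
\[
 g(Z)=\Ppart(s)+O(t^3),\qquad g(Z_0)=\bar\Phi+O(t^3).
\]
By \eqref{eq:N}, $N=\Omega_L\bar\Phi+\bar\Phi\Omega_R$ for the
skew-symmetric matrices
\[
 \Omega_L=\begin{pmatrix}0&0&-N_{31}^T\\0&0&N_{32}^T\\
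                  N_{31}&-N_{32}&0\end{pmatrix},\qquad
 \Omega_R=\begin{pmatrix}N_{11}&N_{12}&N_{13}\\
       -N_{21}&-N_{22}&-N_{23}\\-N_{13}^T&N_{23}^T&0\end{pmatrix}.
\]
Hence \eqref{eq:Zexp} can be written as
$Z=e^{s\Omega_L}Z_0e^{s\Omega_R}+O(t^3)$. The map $g$ is locally
Lipschitz and commutes with orthogonal factors on either side, so
\[
 \Ppart(s)=e^{s\Omega_L}\bar\Phi e^{s\Omega_R}+O(t^3)
          =\bar\Phi+sN+O(|s|^{3/2}).
\]
Therefore $\Ppart'(0)=N$.

\titleformat{\section}[block]{\normalfont\small\centering}{}{0pt}{\MakeUppercase}
\titlespacing*{\section}{0pt}{18pt}{10pt}
\end{document}
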